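# Hidden Crossing in Single-Index Quantile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Noncrossing single-index quantile regression is fitted at finitely many quantile levels, although its target is a conditional distribution. We ask when such a fit can be completed to a single-index model at all intermediate levels, with a continuously varying index vector and link function. Absence of crossing is not sufficient. For continuous links and any compact covariate set, we prove that a completion exists if and only if adjacent links are ordered on the sublattice generated by the pairs of index values. This condition involves at most three covariate points at a time, and an explicit formula gives a completion whenever it holds. On a design of $n$ points, violations can be detected and repaired by sorting. When the covariate set is a ball and the ranges of two completable quantile surfaces overlap, we also determine all possible paths of the index between them: these are the paths whose angular length is at most an explicit constant, which is smaller than $\pi$. Among convex bodies of dimension at least two, only balls obey this half-turn bound.

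**KEYWORDS:** Crossing quantile curves; Interpolation; Quantile regression; Single-index model; Sublattice

## 1. Introduction

Quantile regression (QR) describes a response $Y$ through its conditional quantiles $Q_Y(\tau|x)$, where the covariate vector $x$ ranges over a set $\mathbf D\subset R^p$ (Koenker 2005). The single-index model

$$Q_Y(\tau|x)=g_\tau(x^\top\gamma_\tau) \tag{1.1}$$

allows both the link function $g_\tau$ and the index vector $\gamma_\tau$ to change with the level $\tau$. Estimators at a given level are studied by Wu et al. (2010), Kong and Xia (2012), and Ma and He (2016).

Separate fits at different levels may cross. Wu and Liu (2009) and Bondell et al. (2010) prevented this by constrained estimation on a grid of levels. Jiang and Yu (2023) brought that approach to model (1.1), requiring

$$g_s(x^\top\gamma_s)\le g_t(x^\top\gamma_t)\quad\text{for all }x\in\mathbf D \tag{1.2}$$

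at adjacent grid levels $s<t$. This raises a basic question. *Does a fit satisfying (1.2) come from a single-index model at all the levels between $s$ and $t$?*

In linear QR the answer is immediate, because the coefficients can be interpolated linearly; see Neocleous and Portnoy (2008) for the interpolation of regression quantiles. Yang and Tokdar (2017) went further and characterized the differentiable noncrossing families of quantile planes on any bounded convex domain. Linear interpolation also works when all levels share one index, as in the distributional index model of Henzi et al. (2023). In model (1.1), however, an average of two surfaces generally depends on two indices. Rearrangement (Chernozhukov et al. 2010) produces a valid distribution, but it does not preserve the single-index form either. To our knowledge, the question has not been studied for model (1.1).

The answer can be negative. On $\mathbf D=[-1,1]^2$, let

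$$Q_s(x)=(x_1+x_2)^2,\qquad Q_t(x)=5-(x_1-x_2)^2. \tag{1.3}$$

Then $Q_t-Q_s\ge1$ everywhere. Suppose that the index moves continuously from $(1,1)^\top$ to $(1,-1)^\top$. At some level $\tau$ its second component vanishes, so the points $x=(1,1)^\top$ and $x'=(1,-1)^\top$ have the same $\tau$th quantile. This gives

$$4=Q_s(x)\le Q_\tau(x)=Q_\tau(x')\le Q_t(x')=1,$$

which is impossible. We call such an obstruction a *hidden crossing*.

This article makes the following contributions.

i. For continuous links and any compact $\mathbf D$, including finite designs and designs with dummy variables, we give a necessary and sufficient condition for a continuous single-index completion. When the condition holds, we construct a completion explicitly.

ii. We determine when (1.2) is enough. On a finite design, we give a repair that keeps the fitted indices and changes the links as little as possible in the uniform norm.

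iii. On a ball, we characterize the index paths between two surfaces whose ranges overlap. Their angular length is less than $\pi$, whatever the continuous links, and this property distinguishes balls from all other convex bodies.

Section 2 solves the completion problem and describes the algorithm. Section 3 studies the path of the index. Section 4 contains examples, and Section 5 concludes. The proofs are given in the supplementary material at the end of the article.

## 2. Completion of Noncrossing Single-Index Quantile Curves

### 2.1. The Hidden Constraints

Fix $0<s<t<1$ and two fits $(\gamma_s,g_s)$ and $(\gamma_t,g_t)$. Write $Q_s(x)=g_s(x^\top\gamma_s)$ and $Q_t(x)=g_t(x^\top\gamma_t)$. We use the following conditions.

**Condition 1:** $\mathbf D$ is a nonempty compact subset of $R^p$.

**Condition 2:** The links $g_s$ and $g_t$ are continuous on $R$.

A *completion* of the pair is a family $Q_\tau(x)=G_\tau(x^\top\gamma_\tau)$, $s\le\tau\le t$, with three properties:

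- $\gamma_\tau$ is a continuous path from $\gamma_s$ to $\gamma_t$, and $G_\tau(w)$ is continuous in $(\tau,w)$;
- $Q_\tau(x)$ is nondecreasing in $\tau$ for every $x\in\mathbf D$;
- at $\tau=s$ and $\tau=t$, the family agrees on $\mathbf D$ with the given surfaces.

*Remark 2.1.* Continuity in $\tau$ means that the conditional support has no gap between the two quantiles. Without it, one could simply jump from $Q_s$ to $Q_t$. Theorem 2.2 shows that on regular domains continuity of the index path need not be assumed separately. Condition 1 also covers indices that are linear in continuous transformations of the covariates, since $\mathbf D$ may be replaced by its image.

Let

$$P=\{(x^\top\gamma_s,\ x^\top\gamma_t):x\in\mathbf D\},$$

and let $U$ and $V$ be the projections of $P$ on the two axes. Constraint (1.2) says that $g_s(u)\le g_t(v)$ on $P$.

For $z,z'\in R^2$, the join $z\vee z'$ and the meet $z\wedge z'$ are the coordinatewise maximum and minimum. A set closed under both operations is a *sublattice*. Let $L$ be the smallest sublattice containing $P$, and define

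$$H=\max_{(u,v)\in L}\{g_s(u)-g_t(v)\}. \tag{2.1}$$

To describe $L$, define two nondecreasing functions on $[\min U,\max U]$:

$$\phi_-(u)=\min\{v':(u',v')\in P,\ u'\ge u\},\qquad \phi_+(u)=\max\{v':(u',v')\in P,\ u'\le u\}.$$

**Lemma 2.1.** *Under Condition 1, $L$ is compact and*

$$L=\{(u,v)\in U\times V:\phi_-(u)\le v\le\phi_+(u)\}. \tag{2.2}$$

*Every point of $L$ is the join or meet of two points of $P$, or the coordinatewise median of three. If $\mathbf D$ is connected, joins and meets of two points suffice.*

Representations of the form (2.2) are classical in lattice theory (Topkis 1976). For connected $\mathbf D$, the lemma shows that $H\le0$ is equivalent to

$$Q_s(x)\le Q_t(x')\quad\text{whenever}\quad \{(x-x')^\top\gamma_s\}\{(x-x')^\top\gamma_t\}\le0. \tag{2.3}$$

The choice $x=x'$ gives (1.2). The additional constraints say that two individuals whom the two indices rank in opposite orders must have intersecting interquantile intervals.

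### 2.2. The Interpolated Link Function

We first fill the holes left by a disconnected design. A *gap* of a compact subset of $R$ is a bounded component of its complement. Let $\tilde g_s$ agree with $g_s$ on $U$ and be affine across each gap of $U$. Define $\tilde g_t$ from $g_t$ and $V$ in the same way. Put

$$M_0=\{(u,v):\min U\le u\le\max U,\ \phi_-(u)\le v\le\phi_+(u)\}.$$

For each gap $(u_1,u_2)$ of $U$ with $\phi_+(u_1)<\phi_-(u_2)$, add to $M_0$ the segment from $(u_1,\phi_+(u_1))$ to $(u_2,\phi_-(u_2))$. We call this segment a *bridge* and denote the resulting set by $M$. If $\mathbf D$ is connected, then $M=L$.

For $0\le\lambda\le1$, let $\ell_\lambda(u,v)=(1-\lambda)u+\lambda v$. For $w\in\ell_\lambda(M)$, define

$$A_\lambda(w)=\max_{(u,v)\in M:\ \ell_\lambda(u,v)=w}\tilde g_s(u),\qquad B_\lambda(w)=\min_{(u,v)\in M:\ \ell_\lambda(u,v)=w}\tilde g_t(v).$$

With $\lambda=(\tau-s)/(t-s)$, the proposed interpolant is

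$$\gamma_\tau=(1-\lambda)\gamma_s+\lambda\gamma_t,\qquad G_\tau(w)=(1-\lambda)A_\lambda(w)+\lambda B_\lambda(w). \tag{2.4}$$

Outside the interval $\ell_\lambda(M)$, we extend $G_\tau$ by its endpoint values.

Formula (2.4) preserves the normalization of Jiang and Yu (2023), in which the first component of the index vector is one. For the links $g_s(u)=u+c_s$ and $g_t(v)=v+c_t$, it reduces to linear interpolation of the coefficients.

### 2.3. Existence of Completions

**Theorem 2.1.** *Suppose that Conditions 1 and 2 hold.*

*(i) The pair has a completion if and only if $H\le0$. In that case, (2.4) is a completion.*

*(ii) Let $\kappa\ge0$. A completion satisfying*

$$Q_{\tau'}(x)-Q_\tau(x)\ge\kappa(\tau'-\tau)\quad\text{for all }x\in\mathbf D,\ s\le\tau<\tau'\le t, \tag{2.5}$$

*exists if and only if $H\le-\kappa(t-s)$. In that case, (2.4) satisfies (2.5).*

*(iii) If $g_s$ and $g_t$ are Lipschitz, then $G_\tau(w)$ in (2.4) is Lipschitz in $(\tau,w)$.*

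Thus, if any index path admits a completion, so does the straight one. When $H<0$, the conditional density of (2.4) between the two quantiles is at most $(t-s)/|H|$, and no completion has a smaller uniform bound. With Lipschitz links, this density is also bounded away from zero.

A fit on a grid can be completed exactly when every adjacent pair can, because the interpolants (2.4) agree at the grid levels. Beyond the extreme levels, one may keep the index fixed and shift the link.

A surface does not determine the sign of its index. Let $H^-$ be the value of (2.1) when $(\gamma_t,g_t)$ is replaced by $(-\gamma_t,g_t(-\,\cdot))$. The next result concerns the surfaces alone.

**Condition 3:** $\mathbf D$ is the closure of a bounded connected open set, and $\gamma_s,\gamma_t\ne0$.

**Theorem 2.2.** *Under Conditions 2 and 3, the following statements are equivalent.*

*(i) There is a family $\{Q_\tau\}_{s\le\tau\le t}$ joining the two surfaces, continuous and nondecreasing in $\tau$ at every $x\in\mathbf D$, in which each $Q_\tau$ is a continuous function of some linear index.*

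*(ii) $\min(H,H^-)\le0$.*

Statement (i) places no restriction on how the index depends on $\tau$. We next identify the cases in which the usual constraint is sufficient.

**Corollary 2.1.** *Suppose that Conditions 1 and 2 hold.*

*(i) If both links are nondecreasing, or both are nonincreasing, then (1.2) implies that a completion exists.*

*(ii) For given $\gamma_s$ and $\gamma_t$, (1.2) implies the existence of a completion for all continuous links if and only if $P=L$.*

*(iii) If $\mathbf D$ is convex, then $P=L$ if and only if $x^\top\gamma_s$ and $x^\top\gamma_t$ have a common maximizer and a common minimizer on $\mathbf D$.*

On a box with nonempty interior, part (iii) requires that no coefficient have opposite signs at the two levels. On a ball with nonzero indices, it requires that $\gamma_t$ be a positive multiple of $\gamma_s$.

*Remark 2.2.* The quantity $H$ can be estimated from fits at the two levels. Suppose that the true links are $K$-Lipschitz, the index errors are at most $\rho$, and the link errors at the fitted index values are at most $r$. Suppose also that the sample points lie in $\mathbf D$ and that every point of $\mathbf D$ is within distance $\eta$ of one of them. Maxima, minima and medians are 1-Lipschitz in the uniform norm. Hence, by Lemma 2.1, the sample version $\hat H$ satisfies

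$$|\hat H-H|\le2r+2K\Big\{\rho\max_{x\in\mathbf D}\|x\|+\eta\max(\|\gamma_s\|,\|\gamma_t\|)\Big\}.$$

Uniformly consistent fits at two levels can therefore refute the model on the whole interval between them.

### 2.4. The Algorithm

Let $\mathbf D=\{X_1,\dots,X_n\}$, and let $(\gamma_k,g_k)$, $k=1,\dots,q$, be arbitrary fits at levels $\tau_1<\dots<\tau_q$. We regard $g_k$ as a function on the values $X_i^\top\gamma_k$ and write $\|\cdot\|_\infty$ for the maximum over all levels and these values.

**Step 1: Form the lattices.** Sort the index values and obtain the lattice $L_k$ of $(\gamma_k,\gamma_{k+1})$ from (2.2).

**Step 2: Sweep upward.** Set $\bar g_1=g_1$ and

$$\bar g_{k+1}(v)=\max\Big\{g_{k+1}(v),\ \max_{u:(u,v)\in L_k}\bar g_k(u)\Big\}.$$

**Step 3: Sweep downward.** Set $\underline g_q=g_q$ and

$$\underline g_k(u)=\min\Big\{g_k(u),\ \min_{v:(u,v)\in L_k}\underline g_{k+1}(v)\Big\}.$$

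**Step 4: Interpolate.** Put $g_k^*=(\bar g_k+\underline g_k)/2$ and apply (2.4) to adjacent levels.

The extrema in Steps 2 and 3 are taken over windows whose endpoints move monotonically. Once the index values are known, Steps 1–3 therefore take $O(qn\log n)$ operations.

**Theorem 2.3.** *On a finite design, the fit $\{(\gamma_k,g_k^*)\}$ has a completion. If $\{(\gamma_k,f_k)\}$ is any fit with the same indices that has a completion, then*

$$\|g^*-g\|_\infty\le\|f-g\|_\infty\qquad\text{and}\qquad\|g^*-f\|_\infty\le\|g-f\|_\infty.$$

The two sweeps are the standard construction of uniform-norm isotonic regression (Ubhaya 1974). Theorem 2.1 supplies the partial order to which that construction must be applied.

## 3. The Index Between Two Quantile Levels

### 3.1. Index Paths on a Ball

We now ask what the fits at $s$ and $t$ imply about the index at intermediate levels.

**Condition 4:** $\mathbf D$ is the closed unit ball of $R^p$, $p\ge2$, and index vectors have unit length.

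**Condition 5:** The ranges of the surfaces overlap: $\max_{\mathbf D}Q_s>\min_{\mathbf D}Q_t$.

*Remark 3.1.* An affine change of covariates reduces any ellipsoid to Condition 4. If Condition 5 fails, a completion can pass through a constant surface, where the index is arbitrary.

For $r\ge0$, define

$$H(r)=\max\{g_s(\cos\theta)-g_t(\cos\theta'):\theta,\theta'\in[0,\pi],\ |\theta-\theta'|\le r\}.$$

This function is continuous and nondecreasing. We write $\angle(\cdot,\cdot)$ for the angle between two vectors.

**Theorem 3.1.** *Under Conditions 2 and 4, $H=H(\angle(\gamma_s,\gamma_t))$. Suppose also that $H\le0$ and Condition 5 holds, and let*

$$\Lambda=\max\{r\ge0:H(r)\le0\}.$$

*Then $\Lambda<\pi$. A continuous path of unit vectors from $\gamma_s$ to $\gamma_t$ is the index path of a completion if and only if its length is at most $\Lambda$.*

No differentiability or monotonicity of the links is needed. In particular, for each $\tau\in(s,t)$, the set of indices compatible with the two fits is exactly the spherical ellipse

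$$\{c:\|c\|=1,\ \angle(\gamma_s,c)+\angle(c,\gamma_t)\le\Lambda\}. \tag{3.1}$$

### 3.2. Index Paths on a Convex Body

Let $\mathbf D$ be a compact convex set with nonempty interior. Consider all pairs satisfying Conditions 2 and 5, and all their completions in which $\gamma_\tau$ never vanishes. Let $\Theta(\mathbf D)$ be the supremum of the lengths of the paths $\gamma_\tau/\|\gamma_\tau\|$.

**Theorem 3.2.** *Let $p\ge2$. Then $\Theta(\mathbf D)=\pi$ if $\mathbf D$ is a ball, and $\Theta(\mathbf D)>\pi$ otherwise. If some boundary point has more than one supporting hyperplane, as in a box, then $\Theta(\mathbf D)=\infty$.*

## 4. Examples

### 4.1. Example 1: A Hidden Crossing Between Quartiles

The surfaces (1.3) are the lower and upper conditional quartiles in the normal location-scale model

$$Y=\frac52+2X_1X_2+\frac{5-2X_1^2-2X_2^2}{2\Phi^{-1}(0.75)}\,\varepsilon,\qquad X\in[-1,1]^2,$$

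where $\varepsilon\sim N(0,1)$ is independent of $X$ and $\Phi$ is its distribution function. Model (1.1) is thus correctly specified at both quartiles, and (1.2) holds strictly.

Here $P=\{(u,v):|u|+|v|\le2\}$, so $L$ contains $(2,2)=(2,0)\vee(0,2)$. It follows that $H=3$, and $H^-=3$ by symmetry. By Theorem 2.2, no conditional distribution with these quartiles and continuous quantile functions satisfies (1.1), with continuous links, at every intermediate level.

### 4.2. Example 2: A Design That Needs Three Points

Let $\mathbf D=\{(0,1)^\top,(1,2)^\top,(2,0)^\top\}$, $\gamma_s=(1,0)^\top$ and $\gamma_t=(0,1)^\top$. At $0,1,2$, let $g_s$ take the values $0,2,0$ and let $g_t$ take the values $3,1,3$.

On $U\times V$, the inequality $g_s(u)\le g_t(v)$ fails only at $(1,1)$. This point is the median of the three points of $P$, but it is not the join or meet of two of them. Hence (2.3) holds although no completion exists. The medians in Lemma 2.1 cannot be omitted for disconnected designs.

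### 4.3. Example 3: Quadratic Links

Under Condition 4, take $g_s(u)=u^2$ and $g_t(v)=v^2+c$ with $0<c<1$. Since

$$\cos^2\theta-\cos^2\theta'=\sin(\theta+\theta')\sin(\theta'-\theta),$$

we have $H(r)=\sin r-c$ for $r\le\pi/2$. A completion exists exactly when $\angle(\gamma_s,\gamma_t)\le\arcsin c$, and then $\Lambda=\arcsin c$. In the case of equality, (3.1) reduces to an arc. Two quantile levels then confine every intermediate index to the shortest arc between $\gamma_s$ and $\gamma_t$.

## 5. Conclusion

With continuous links on a compact design, a single-index quantile fit extends continuously to the intermediate levels exactly when its links are ordered on the lattice $L$. Ordering on $P$ is sufficient for links that are monotone in the same direction, but not in general. For fixed indices, the additional constraints are linear in the links. On a finite design, they can be enforced after estimation without changing the indices.

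These results hold for any given fit and do not depend on a sampling model. We have not derived the limit distribution of $\hat H$. The completion problem for models with several indices also remains open.

## Supplementary Material

Points of $R^2$ are ordered coordinatewise.

### S.1. Proof of Lemma 2.1

By definition, $(u,v)\in M_0$ if and only if there are $z'=(u',v')$ and $z''=(u'',v'')$ in $P$ such that

$$u'\le u\le u'',\qquad v''\le v\le v'. \tag{S.1}$$

Hence $M_0$ is compact and contains $P$. Suppose that $(u_1,v_1),(u_2,v_2)\in M_0$ with $u_1\le u_2$ and $v_1\ge v_2$. Then

$$\phi_-(u_1)\le\phi_-(u_2)\le v_2\le v_1\le\phi_+(u_1)\le\phi_+(u_2),$$

so their join and meet belong to $M_0$. Therefore $M_0\cap(U\times V)$ is a compact sublattice containing $L$.

Conversely, let $(u,v)\in M_0\cap(U\times V)$, and choose $z_1=(u,v_1)$ and $z_2=(u_2,v)$ in $P$. There are four cases:

- if $v_1\le v$ and $u_2\le u$, then $(u,v)=z_1\vee z_2$;
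- if $v_1\ge v$ and $u_2\ge u$, then $(u,v)=z_1\wedge z_2$;
- if $v_1\le v$ and $u_2\ge u$, then $(u,v)$ is the median of $z_1,z_2,z'$;
- if $v_1\ge v$ and $u_2\le u$, then $(u,v)$ is the median of $z_1,z_2,z''$.

A median is a join of pairwise meets, so $(u,v)\in L$.

Finally, suppose that $(u,v)\in L$ is neither the join nor the meet of two points of $P$. Consider the four closed axis-parallel rays from $(u,v)$. The set $P$ misses the downward ray or the leftward ray, and it misses the upward ray or the rightward ray. In all four cases, the union of the two missed rays separates $z'$ from $z''$ in the plane. Thus $P$, and hence $\mathbf D$, is disconnected. ∎

### S.2. An Auxiliary Lemma

**Lemma S.1.** *Under Conditions 1 and 2, $M$ is a compact connected sublattice, and $\tilde g_s(u)-\tilde g_t(v)\le H$ on $M$. Moreover:*

*(∗) If $z\le z'$ belong to $M$ and $\ell_\lambda(z)\le w\le\ell_\lambda(z')$, there is $z''\in M$ with $z\le z''\le z'$ and $\ell_\lambda(z'')=w$.*

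*Proof.* Consider a bridge from $(u_1,v_1)$ to $(u_2,v_2)$. Its endpoints belong to $L$ by (2.2). Every point of $M_0$ is either at most $(u_1,v_1)$ or at least $(u_2,v_2)$. In particular, $(v_1,v_2)$ is a gap of $V$, and every other bridge lies on one side of this one. Each point of a bridge is therefore comparable with every point of $M$. Since $M_0$ is a sublattice, so is $M$.

Distinct bridges cross distinct gaps in both coordinates. Only finitely many are longer than any given positive number, and their endpoints lie in $M_0$. Hence $M$ is compact. Its vertical section over each $u\in[\min U,\max U]$ is a nonempty interval, possibly a single point. A compact set with connected projection and connected sections is connected.

Let $(u,v)\in M_0$. If $u$ lies in a gap of $U$, then (S.1) remains true when $u$ is replaced by either endpoint of the gap. The same holds for $v$. Thus $(u,v)$ lies in a possibly degenerate rectangle whose corners belong to $L$ and on which $\tilde g_s(u)-\tilde g_t(v)$ is affine. This function is also affine along each bridge. It is therefore at most $H$ on $M$.

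For (∗), the set $\{(\zeta\vee z)\wedge z':\zeta\in M\}$ is a connected subset of $M$. It contains $z$ and $z'$ and lies between them. The intermediate value theorem gives $z''$. ∎

### S.3. Proof of Theorem 2.1

*Necessity.* Take a completion. Call a continuous function $\psi:[s,t]\to R$ *ascending* if $G_\tau(\psi(\tau))$ is nondecreasing in $\tau$. For every $x\in\mathbf D$, the function $\psi(\tau)=x^\top\gamma_\tau$ is ascending.

The maximum $\psi$ of two ascending functions $\psi_1,\psi_2$ is ascending. Indeed, let $\tau<\tau'$. If the same function attains the maximum at both levels, there is nothing to prove. Otherwise, say $\psi(\tau)=\psi_1(\tau)$ and $\psi(\tau')=\psi_2(\tau')$. The two functions agree at some $\sigma\in[\tau,\tau']$, and

$$G_\tau(\psi_1(\tau))\le G_\sigma(\psi_1(\sigma))=G_\sigma(\psi_2(\sigma))\le G_{\tau'}(\psi_2(\tau')).$$

The same argument applies to the minimum.

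The pairs $(\psi(s),\psi(t))$ with $\psi$ ascending consequently form a sublattice containing $P$, and hence $L$. Since $L\subset U\times V$, we obtain

$$g_s(u)=G_s(u)\le G_t(v)=g_t(v)\quad\text{on }L.$$

Thus $H\le0$. This argument uses continuity of $\gamma_\tau$, but not of $G_\tau$. Under (2.5), applying it to $G_\tau-\kappa\tau$ gives $H\le-\kappa(t-s)$.

*Sufficiency.* Write $F_\lambda=(1-\lambda)A_\lambda+\lambda B_\lambda$. We have $F_0=\tilde g_s$ and $F_1=\tilde g_t$, so (2.4) has the required end surfaces. It remains to prove monotonicity and continuity.

*Step 1: Comparison of $A_\lambda$ and $B_\lambda$.* Suppose that $(u,v)$ and $(u',v')$ belong to $M$ and have the same value of $\ell_\lambda$. Then $(u'-u)(v'-v)\le0$, so $(u,v')$ and $(u',v)$ are their join and meet in some order. Both belong to $M$, and Lemma S.1 gives

$$B_\lambda(w)-A_\lambda(w)\ge-H. \tag{S.2}$$

*Step 2: Monotonicity.* Fix $z=(u,v)\in M$ and $0\le\lambda<\mu\le1$. In this step, $A_\nu$, $B_\nu$ and $F_\nu$ are evaluated at $\ell_\nu(z)$.

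Let $z'=(u',v')\in M$ attain $A_\lambda$. Then $z'-z=(-\lambda d,(1-\lambda)d)$ for some real $d$, and $(u',v)\in M$ by Step 1. The numbers

$$\ell_\mu(z')-\ell_\mu(z)=(\mu-\lambda)d,\qquad \ell_\mu(u',v)-\ell_\mu(z)=-\lambda(1-\mu)d$$

have a nonpositive product. By (∗), some point of $M$ with first coordinate $u'$ has $\ell_\mu$-value $\ell_\mu(z)$. Hence $A_\mu\ge A_\lambda$.

Now let $z'=(u',v')\in M$ attain $B_\mu$. Then $z'-z=(-\mu d,(1-\mu)d)$ for some real $d$, and $(u,v')\in M$. The numbers

$$\ell_\lambda(z')-\ell_\lambda(z)=-(\mu-\lambda)d,\qquad \ell_\lambda(u,v')-\ell_\lambda(z)=\lambda(1-\mu)d$$

again have a nonpositive product. By (∗), some point of $M$ with second coordinate $v'$ has $\ell_\lambda$-value $\ell_\lambda(z)$. Hence $B_\lambda\le B_\mu$.

Combining these inequalities with (S.2),

$$\begin{aligned}F_\mu-F_\lambda&=(1-\mu)(A_\mu-A_\lambda)+\mu(B_\mu-B_\lambda)+(\mu-\lambda)(B_\lambda-A_\lambda)\\&\ge-(\mu-\lambda)H.\end{aligned} \tag{S.3}$$

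For $z=(x^\top\gamma_s,x^\top\gamma_t)$ and $\lambda=(\tau-s)/(t-s)$, we have $\ell_\lambda(z)=x^\top\gamma_\tau$. Thus (S.3) gives monotonicity when $H\le0$, and it gives (2.5) when $H\le-\kappa(t-s)$.

*Step 3: Continuity.* Suppose first that $\tilde g_s$ and $\tilde g_t$ are $K$-Lipschitz and bounded in absolute value by $C$. Let $w\in\ell_\lambda(M)$ and $w'\in\ell_\mu(M)$, and put

$$\epsilon=|w-w'|+|\lambda-\mu|\max_{(u,v)\in M}|v-u|.$$

Take $z=(u,v)\in M$ with $\ell_\lambda(z)=w$. The compact sublattice $M$ has a least and a greatest element. Applying (∗) to $z$ and one of these elements gives $z'=(u',v')\in M$, comparable with $z$, such that $\ell_\mu(z')=w'$. By comparability,

$$(1-\mu)|u'-u|+\mu|v'-v|=|w'-\ell_\mu(z)|\le\epsilon.$$

Choosing $z$ to attain $A_\lambda(w)$ yields

$$(1-\lambda)A_\lambda(w)-(1-\mu)A_\mu(w')\le K\epsilon+C|\lambda-\mu|.$$

Choosing $z$ to attain $B_\lambda(w)$ yields the same bound for $\mu B_\mu(w')-\lambda B_\lambda(w)$. Interchanging $(\lambda,w)$ and $(\mu,w')$, we obtain

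$$|F_\lambda(w)-F_\mu(w')|\le2K\epsilon+2C|\lambda-\mu|.$$

The endpoints of $\ell_\lambda(M)$ are affine in $\lambda$, so the extension by endpoint values is also Lipschitz. Affine interpolation across gaps preserves Lipschitz constants, which proves (iii).

In general, $\tilde g_s$ and $\tilde g_t$ are continuous on compact intervals and can be approximated uniformly by Lipschitz functions. Changing each by at most $\delta$ changes $F_\lambda(w)$ by at most $\delta$. Therefore $F$ is a uniform limit of continuous functions. ∎

### S.4. Proof of Theorem 2.2

Statement (ii) implies (i) by Theorem 2.1.

Assume (i). If some $Q_\tau$ is constant, then $\max Q_s\le\min Q_t$, and (ii) follows. Otherwise, choose a unit index $c_\tau$ for each $Q_\tau$, with $c_s=\gamma_s/\|\gamma_s\|$ and $c_t=\gamma_t/\|\gamma_t\|$.

Suppose that $\tau_n\to\tau$ and $c_{\tau_n}\to c$. By monotonicity and Dini's theorem, $Q_{\tau_n}\to Q_\tau$ uniformly on $\mathbf D$. Let $O$ be the open set in Condition 3. Take $x\in O$ and $\xi\perp c$ with $x+\xi\in O$. The vectors $\xi_n=\xi-(\xi^\top c_{\tau_n})c_{\tau_n}$ converge to $\xi$, and $Q_{\tau_n}(x+\xi_n)=Q_{\tau_n}(x)$ for large $n$. Hence $Q_\tau(x+\xi)=Q_\tau(x)$.

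The same identity holds for $\xi\perp c_\tau$. If $c\ne\pm c_\tau$, the two orthogonal complements span $R^p$. Then $Q_\tau$ is locally constant on $O$, and hence constant on $\mathbf D$, a contradiction.

It follows that $\tau\mapsto\pm c_\tau$ is continuous in projective space. It lifts to a continuous path on the sphere from $c_s$ to either $c_t$ or $-c_t$. Positive rescaling of the indices, with the corresponding change of links, does not affect $H$ or $H^-$. The necessity argument in Section S.3 now gives $H\le0$ or $H^-\le0$. ∎

### S.5. Proofs of Corollary 2.1 and Theorem 2.3

*Corollary 2.1.* Under the assumption in (i), the set $\{(u,v):g_s(u)\le g_t(v)\}$ is a sublattice. If it contains $P$, it contains $L$.

For (ii), sufficiency follows from Theorem 2.1. Conversely, let $(u_0,v_0)\in L\setminus P$. Choose $\epsilon>0$ such that $\max(|u-u_0|,|v-v_0|)\ge\epsilon$ on $P$. The links

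$$g_s(u)=\max(\epsilon-|u-u_0|,0),\qquad g_t(v)=\min(\epsilon,|v-v_0|)$$

satisfy (1.2), whereas $H=\epsilon$.

The condition in (iii) says that $P$ contains $\bar z=(\max U,\max V)$ and $\underline z=(\min U,\min V)$. Both points belong to $L$, so the condition is necessary. Conversely, the join of incomparable points $z,z'\in P$ lies in the triangle with vertices $z,z',\bar z$. Their meet lies in the triangle with vertices $z,z',\underline z$. A convex $P$ containing $\bar z$ and $\underline z$ is therefore a sublattice. ∎

*Theorem 2.3.* By construction, $\bar g_k(u)\le\bar g_{k+1}(v)$ and $\underline g_k(u)\le\underline g_{k+1}(v)$ on $L_k$. Their average satisfies the same inequalities, so it has a completion by Theorem 2.1.

Let $\epsilon=\|f-g\|_\infty$. By Theorem 2.1, $f_k(u)\le f_{k+1}(v)$ on $L_k$. Induction along the two sweeps gives

$$f-\epsilon\le\underline g\le g\le\bar g\le f+\epsilon.$$

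Hence $\|g^*-f\|_\infty\le\epsilon$. Also,

$$g^*-g\le(\bar g-g)/2\le\epsilon,\qquad g-g^*\le(g-\underline g)/2\le\epsilon.$$

This proves both bounds. ∎

### S.6. Proof of Theorem 3.1

For a unit vector $c$ and $x\in\mathbf D$, let $\theta_c(x)=\arccos(x^\top c)$. This is the angle in $R^{p+1}$ between $(x,\sqrt{1-\|x\|^2})$ and $(c,0)$. The spherical triangle inequality gives

$$|\theta_c(x)-\theta_{c'}(x)|\le\angle(c,c'). \tag{S.4}$$

Put $\alpha=\angle(\gamma_s,\gamma_t)$. By (S.4), $\phi_+(\cos\theta)\le\cos\{\max(\theta-\alpha,0)\}$. If $\theta\le\alpha$, equality is attained at $x=\gamma_t$. Otherwise, it is attained on a great circle through $\gamma_s$ and $\gamma_t$. The symmetry $x\mapsto-x$ gives $\phi_-(\cos\theta)=\cos\{\min(\theta+\alpha,\pi)\}$. By (2.2),

$$L=\{(\cos\theta,\cos\theta'):\theta,\theta'\in[0,\pi],\ |\theta-\theta'|\le\alpha\}. \tag{S.5}$$

This proves $H=H(\alpha)$. Condition 5 says that $H(\pi)>0$. If also $H\le0$, then $\Lambda$ is well defined and smaller than $\pi$.

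*Necessity.* Take a completion and a partition $s=\tau_0<\dots<\tau_N=t$, and put $\alpha_k=\angle(\gamma_{\tau_k},\gamma_{\tau_{k+1}})$. If $|\theta-\theta'|\le\sum_k\alpha_k$, choose $\theta=\theta_0,\dots,\theta_N=\theta'$ in $[0,\pi]$ with $|\theta_{k+1}-\theta_k|\le\alpha_k$. Theorem 2.1 and (S.5), applied to each subinterval, give

$$G_{\tau_k}(\cos\theta_k)\le G_{\tau_{k+1}}(\cos\theta_{k+1}).$$

Therefore $H(\sum_k\alpha_k)\le0$, so $\sum_k\alpha_k\le\Lambda$. The supremum over partitions is the length of the path.

*Sufficiency.* Let $\sigma(\tau)$ be the length of the given path over $[s,\tau]$. This function is continuous, and $\sigma(t)\le\Lambda$. With all angles in $[0,\pi]$, define

$$a_\tau(\theta)=\max_{|\theta'-\theta|\le\sigma(\tau)}g_s(\cos\theta'),\qquad b_\tau(\theta)=\min_{|\theta'-\theta|\le\sigma(t)-\sigma(\tau)}g_t(\cos\theta').$$

Both functions are jointly continuous, and $a_\tau\le b_\tau$ because $H(\sigma(t))\le0$.

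Fix $x\in\mathbf D$ and evaluate them at $\theta=\theta_{\gamma_\tau}(x)$. By (S.4), the windows defining $a_\tau$ grow with $\tau$, while those defining $b_\tau$ shrink. Both values are therefore nondecreasing in $\tau$. Set

$$G_\tau(\cos\theta)=(1-\lambda)a_\tau(\theta)+\lambda b_\tau(\theta),\qquad\lambda=(\tau-s)/(t-s),$$

and extend $G_\tau$ by its endpoint values. The identity in (S.3) shows that $G_\tau(x^\top\gamma_\tau)$ is nondecreasing in $\tau$. Since $G_s=g_s$ and $G_t=g_t$ on $[-1,1]$, this is a completion. ∎

### S.7. Proof of Theorem 3.2

Let $h(\xi)=\max_{x\in\mathbf D}x^\top\xi$. Take a polygonal path with vertices $\beta_0,\dots,\beta_N$ that avoids the origin, and choose constants with $c_{k+1}-c_k=h(\beta_k-\beta_{k+1})$. The surfaces $x^\top\beta_k+c_k$ are nondecreasing in $k$ on $\mathbf D$. Their linear interpolation is a completion of the first and last surfaces, and its angular length is $\sum_k\angle(\beta_k,\beta_{k+1})$. Condition 5 holds exactly when

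$$\sum_{k=0}^{N-1}h(\beta_k-\beta_{k+1})<h(\beta_0)+h(-\beta_N). \tag{S.6}$$

*Balls.* Translation and scaling of the covariates, and normalization of the index, can be absorbed into the links. Theorem 3.1 therefore gives $\Theta(\mathbf D)\le\pi$. For unit vectors $e'\ne\pm e$, the path $\beta_0=e$, $\beta_1=-e'$ satisfies (S.6). Its angular length tends to $\pi$ as $e'\to e$.

*Other convex bodies.* The convex, positively homogeneous function $h$ is differentiable on a dense set $E$ of unit vectors. Write $x(e)$ for its gradient, so that $h(e)=e^\top x(e)$.

Suppose that $x(e)-x(e')=r(e,e')(e-e')$, for some scalar $r(e,e')$, whenever $e,e'\in E$ are distinct. Three distinct unit vectors are not collinear. Summing around a triangle therefore shows that its three scalars coincide, so $r(e,e')$ is a constant $r$. It follows that $x(e)=x_0+re$ and $h(e)=e^\top x_0+r$ on $E$, which means that $\mathbf D$ is a ball.

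If $\mathbf D$ is not a ball, there are consequently $e,e'\in E$ for which $x(e)-x(e')$ and $e-e'$ are linearly independent. Choose $m$, parallel to neither $e$ nor $e'$, such that

$$m^\top\{x(e)-x(e')\}>0,\qquad m^\top(e-e')<0.$$

Take $\beta_0=Re$, $\beta_1=m$ and $\beta_2=-Re'$. As $R\to\infty$, the left side of (S.6) minus the right side tends to $-m^\top\{x(e)-x(e')\}<0$. Thus (S.6) holds for large $R$. The angular length is

$$\pi+\angle(e,m)-\angle(e',m)>\pi.$$

*Corners.* Suppose that a boundary point has distinct outer unit normals $e$ and $e'$. Translate this point to the origin, which does not affect (S.6). Then $h$ vanishes on the cone generated by $e$ and $e'$. Because $\mathbf D$ has interior points, $e'\ne-e$ and $h(-e)>0$.

Let $e_0,e_1,\dots$ alternate between $e$ and $e'$, starting from $e$, and put $\beta_k=-\sum_{j=0}^kR^je_j$. This polygonal path avoids the origin. The left side of (S.6) is zero and the right side is $h(-e)>0$. As $R\to\infty$, the angular length tends to $N\angle(e,e')$. Since $N$ is arbitrary, $\Theta(\mathbf D)=\infty$. ∎
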